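# Constant relaxation of the self-adaptive step size on affine split problems: acceleration with two eigenvalues, robust failure with three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive step size for split common fixed point problems contains a relaxation parameter $\rho$. We study constant $\rho\in(0,2)$ on consistent affine problems with condition number $\kappa$, where $\rho=1/2$ gives Polyak's step. For $\rho<1$ and large $\kappa$ the classical slow orbit is unstable, which suggests that random data remove the worst case. We prove that this is true for operators with two eigenvalues and false for some operators with three.

With two eigenvalues, random data and $\rho<1$, accuracy $\varepsilon$ takes about $\sqrt\kappa\log(1/\varepsilon)/(2-2\sqrt{1-\rho})$ iterations, in the limit $\kappa\to\infty$ followed by $\varepsilon\to0$. In contrast, for every $\rho\ne1$ and in every dimension at least three, there are open sets of problems and starting points, with arbitrarily large $\kappa$, that require order $\kappa\log(1/\varepsilon)$ iterations. On these sets the step sizes stay bounded even under sufficiently small errors. The constants depend only on $\rho$ but are not explicit.

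## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split common fixed point problem of Censor and Segal [1] asks for a fixed point $x$ of a mapping $U$ such that $Ax$ is a fixed point of a mapping $T$. For projections, López et al. [2] introduced a step size that does not require $\|A\|$.

Gebrie and Bedane [3] combined such a step with inertia and anchoring, for finite families of demimetric mappings. For a single triple $U,T,A$, with the anchor at the starting point, their method is

$$
\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\qquad g_n=(I-U)w_n+A^*(I-T)Aw_n,\\
\gamma_n&=\rho_n\frac{\|(I-U)w_n\|^2+\|(I-T)Aw_n\|^2}{\|g_n\|^2},\\
x_{n+1}&=\alpha_nx_0+(1-\alpha_n)(w_n-\gamma_ng_n).
\end{aligned}\tag{1}
$$

They prove strong convergence. Their evidence about speed, including the effect of $\rho_n$, comes from experiments on linear problems. This leaves a basic question: does the self-adaptive step itself improve the order of convergence?

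On affine problems with $\alpha_n=\theta_n=0$, the iteration is a form of relaxed steepest descent, and $\rho_n=1/2$ gives the step of Polyak [4]. For $\rho_n=1$ it settles into a slow zigzag [5]. Relaxation can make it much faster in experiments [6], and this has been linked to chaotic dynamics [7, 8].

The closest result is due to He, Gao, Jiang, Udell and Zhang [9]. They show that the standard rate of Polyak's method is attained from specially chosen starting points in the plane. They also show that this orbit is unstable, and they propose escape from it as an explanation of the method's practical speed. Acceleration is known for suitable prescribed random step sizes [10, 11]. We know of no earlier theorem that decides the question for constant $\rho<1$ and random data.

We obtain three results for affine problems.

- **No constant $\rho$ accelerates in general, even with random data.** For every $\rho\neq1$ there is a three-cluster spectrum with a trapping region in which the steps stay bounded. The region and the admissible perturbations do not shrink as $\kappa\to\infty$ (Theorem 1). The elementary case $\rho=1$ is included in Corollary 1.
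- **With two eigenvalues, every $\rho<1$ accelerates from random data.** On the time scale $\sqrt\kappa$, the mean rate is the fraction $1-\sqrt{1-\rho}$ of the Chebyshev rate $2/\sqrt\kappa$ (Theorem 2).
- **This acceleration can be transient.** For every $\rho<1$ there are intervals of arbitrarily large $\kappa$ for which almost every starting point in the plane has nearly the classical slow asymptotic rate (Theorem 3).

Our construction of the trap uses the Gavrilov–Shilnikov and Newhouse mechanism, by which a tangency near a dissipative saddle creates an attractor [12, 13]. The work lies in producing this configuration for every $\rho<1$ with only one free parameter. Theorem 2 uses the variation method of Lasota and Yorke [14], in the spirit of the rare-event analysis in [15].

Section 2 collects tools and Section 3 reduces the iteration to rational maps. Section 4 contains the theorems and their proofs. Section 5 treats random data, iteration (1) and gradient methods.

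## 2. Preliminary

We write $c,C$ for positive constants and $a\asymp b$ for $cb\le a\le Cb$.

**Lemma 1** (Poincaré; see [16]). *Let a real-analytic planar map $F$, depending analytically on a parameter, have a fixed point with real eigenvalues $\chi$ and $M>1$.*

*(i) If $\chi<-M$, then $F$ is analytically linearizable near the fixed point.*

*(ii) If $|\chi|<1$, there is an analytic curve $W$ through the fixed point, tangent to the eigenvector of $M$, with $F(W(t))=W(Mt)$.*

*Both objects depend analytically on the parameter.*

The value $\chi=0$ is allowed in (ii). There is no resonance, and $W\mapsto F(W(\cdot/M))$ is a contraction on germs with the correct Taylor polynomial of sufficiently high degree.

**Lemma 2.** *(i) (Fatou; see [17].) Every attracting or parabolic cycle of a rational map of degree at least two attracts a critical point.*

*(ii) (Mañé; see [18, Chapter III].) Let a $C^2$ circle map have critical points, all of which are attracted to attracting cycles. If all its cycles are hyperbolic, then almost every point is attracted to an attracting cycle.*

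We also use two classical facts of plane topology.

**Lemma 3.** *(i) If a compact subset of a rectangle meets every path joining two opposite sides, it contains a continuum joining the other two sides.*

*(ii) (Poincaré–Miranda.) Let two continuous functions on a rectangle have opposite signs on opposite sides, one function for each pair of sides. Then they have a common zero.*

For $0<\rho<1$ consider the Boole map

$$f_0(z)=\rho/z-(1-\rho)z .$$

We use the angle $\phi=\arctan z\in\mathbb R/\pi\mathbb Z$, and a hat denotes a map written in this coordinate.

**Lemma 4.** *The map $\hat f_0$ is an analytic expanding double covering that preserves Lebesgue measure. The point $0$ is not periodic. Its preimages under $\hat f_0^k$, weighted by $1/|(\hat f_0^k)'|$, equidistribute as $k\to\infty$. In particular, the iterated preimages of $0$ are dense.*

**Proof.** We have $0\mapsto\infty\mapsto\infty$ and

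$$|\hat f_0'|=\frac{(1-\rho)z^2+\rho}{(1-\rho)^2z^2+\rho^2}\ge\frac1{\max\{\rho,1-\rho\}}>1.$$

The real rational map $-f_0$ preserves the upper half-plane and fixes $i$. It therefore preserves the Cauchy law [19], and so does $f_0$. Equidistribution follows from the uniform convergence of the iterated transfer operator of a smooth expanding map [20]. □

## 3. The method and its reduced form

We make two assumptions.

**(A1)** $U$ and $T$ are the projections onto closed affine subspaces, and the problem has a solution $\bar x$.

**(A2)** The operator $B=(I-U_0)+A^*(I-T_0)A$ is invertible, where $U_0,T_0$ are the linear parts of $U,T$.

Put $\kappa=\|B\|\|B^{-1}\|$, $e_n=x_n-\bar x$ and $r_n=B^{1/2}e_n$. Every positive invertible $B$ occurs, by taking the equation $Ax=b$ with $A=B^{1/2}$.

**Algorithm 1.** Choose $x_0\in H_1$ and $\rho\in(0,2)$.

**STEP 1.** Compute $g_n$ as in (1) with $w_n=x_n$. Stop if $g_n=0$.

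**STEP 2.** Compute $\gamma_n$ with $\rho_n=\rho$, set $x_{n+1}=x_n-\gamma_ng_n$, and return to **STEP 1**.

Under (A1) and (A2) this reads

$$r_{n+1}=(I-\gamma_nB)r_n,\qquad \gamma_n=\rho\frac{\|r_n\|^2}{\langle Br_n,r_n\rangle}.\tag{2}$$

Multiplying $B$ by a positive scalar does not change the errors $e_n$. The usual estimate is

$$\|e_{n+1}\|^2=\|e_n\|^2-(2-\rho)\gamma_n\|r_n\|^2\le\Big(1-\frac{\rho(2-\rho)}\kappa\Big)\|e_n\|^2.\tag{3}$$

As in [5, 7], we follow ratios of the norms of the spectral components of $r_n$. Signs never affect the steps, so we attach them as convenient. For a state variable, a prime denotes its next value.

**Two eigenvalues $\lambda<1$ and $1$.** Let $z$ be the ratio of the component at $1$ to the component at $\lambda$. Then $\gamma=\rho(1+z^2)/(\lambda+z^2)$ and

$$z'=f_\lambda(z)=z\,\frac{\gamma-1}{1-\lambda\gamma}=z\,\frac{\rho-\lambda-(1-\rho)z^2}{(1-\rho)\lambda+(1-\rho\lambda)z^2}.\tag{4}$$

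**Three eigenvalues.** In the limit where the spectrum is $\{0,\lambda,1\}$, normalize the components as $(1,u,s)$. Then (2) becomes

$$F(u,s)=\big((1-\lambda\gamma)u,\ (\gamma-1)s\big),\qquad \gamma=\rho\frac{1+u^2+s^2}{\lambda u^2+s^2}.\tag{5}$$

This map is analytic away from the origin and commutes with both coordinate reflections. Large steps occur only near the origin. On the axes,

$$F(0,s)=(0,f_0(s)),\qquad F(u,0)=(-f_0(u),0).$$

Near infinity we use $z=s/u$ and $Z=u^{-2}$, in which

$$\gamma=\rho\frac{1+z^2+Z}{\lambda+z^2},\qquad z'=z\frac{\gamma-1}{1-\lambda\gamma},\qquad Z'=\frac Z{(1-\lambda\gamma)^2}.\tag{6}$$

For $\rho<1$ this is analytic near the invariant line $Z=0$, where it equals $f_\lambda$.

Finally, put $v=z/\sqrt{1+Z}$ and $\ell=\lambda/(1+Z)$. Wherever $\lambda\gamma<1$,

$$\gamma=\rho\frac{1+v^2}{\ell+v^2},\qquad v'=\frac{v(\gamma-1)}{\sqrt{1-2\ell\gamma+\ell\lambda\gamma^2}}.\tag{7}$$

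## 4. Convergence analysis

**Theorem 1.** *Let $\rho\in(0,2)$, $\rho\ne1$. There exist $\lambda\in(0,1)$, $\eta>0$, $\Gamma<1/\eta$ and a nonempty open cone $V\subset(0,\infty)^3$, depending only on $\rho$, with the following property.*

*Suppose the spectrum of $B$ lies in the union of the disjoint intervals*

$$(0,\eta],\qquad[\lambda-\eta,\lambda+\eta],\qquad[1-\eta,1+\eta],$$

*with spectral projections $E_0,E_1,E_2$. Suppose $(\|E_0r_0\|,\|E_1r_0\|,\|E_2r_0\|)\in V$, and let*

$$r_{n+1}=(I-\gamma_nB)r_n+\varepsilon_n,\qquad\gamma_n=\rho_n\frac{\|r_n\|^2}{\langle Br_n,r_n\rangle},$$

*where $|\rho_n-\rho|\le\eta$ and $\|\varepsilon_n\|\le\eta\|r_n\|$. Then $\gamma_n\le\Gamma$ and $\|r_n\|\le\Gamma\|E_0r_n\|$ for all $n$. If all $\varepsilon_n$ vanish, then*

$$\|e_n\|\ge\tfrac12\big(1-\Gamma\|BE_0\|\big)^n\|e_0\|\qquad\text{for all }n.\tag{8}$$

**Theorem 2.** *Let $\rho\in(0,1)$, and let $B$ have spectrum $\{1/\kappa,1\}$. Let $E_0$ be the projection belonging to $1/\kappa$. Suppose that $z_0$ or $z_0/\sqrt\kappa$, the component ratio of $r_0$ or $e_0$ respectively, has an absolutely continuous law independent of $\kappa$. Then for each $t>0$, as $\kappa\to\infty$,*

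$$\log\frac{\|E_0e_0\|}{\|e_{\lfloor t\sqrt\kappa\rfloor}\|}\ \longrightarrow\ X_t=-\sum_{t_i\le t}\log\Big(1-\frac\rho{1+\xi_i^2}\Big)$$

*in distribution. Here $(t_i,\xi_i)$ is a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $dt\,d\xi/\pi$.*

*Consequently, the first $n=N(\varepsilon)$ with $\|e_n\|\le\varepsilon\|e_0\|$ satisfies*

$$\frac{N(\varepsilon)}{\sqrt\kappa\log(1/\varepsilon)}\longrightarrow\frac1{2(1-\sqrt{1-\rho})}$$

*in probability, as first $\kappa\to\infty$ and then $\varepsilon\to0$.*

**Theorem 3.** *Let $\rho\in(0,1)$. There are arbitrarily large $\kappa_0$ with the following property. For every $\varepsilon>0$ there is an open interval of values $\kappa$, within $\varepsilon$ of $\kappa_0$, such that for $B=\operatorname{diag}(1/\kappa,1)$ and almost every $x_0$,*

$$\Big|\lim_{n\to\infty}\|e_n\|^{1/n}-\frac{\kappa-1}{\kappa+1}\Big|<\varepsilon .$$

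The trapped orbits for Theorem 1 repeat a cycle. They follow an attracting cycle of $f_\lambda$ near infinity, leave along its unstable curve, pass close to the origin, and are thrown back near infinity. We construct these pieces in turn. Until the end of the proof of Lemma 9, $\rho\in(0,1)$ is fixed.

### 4.1. Attracting cycles at infinity

Let $\lambda$ be small. Differentiating (4) shows that $f_\lambda$ has two purely imaginary critical points and two nondegenerate real ones, $\pm z_c$, with

$$z_c^2=(1-\rho)\lambda+O(\lambda^2),\qquad f_\lambda(z_c)\asymp\lambda^{-1/2}.$$

It increases on $(0,z_c)$ and decreases to $-\infty$ on $(z_c,\infty)$.

Its positive fixed point $z_*$ is the classical zigzag, at which $\gamma=2/(1+\lambda)$. The eigenvalues of (6) at $(z_*,0)$ are

$$J=f_\lambda'(z_*)=-(3-2\rho)+O(\lambda),\qquad m=\Big(\frac{1+\lambda}{1-\lambda}\Big)^2.$$

Thus $J<-m^4$ for small $\lambda$.

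Let $\beta=\sqrt{\rho/(1-\rho)}$ be the positive zero of $f_0$, and let $\psi$ be the inverse of $f_\lambda|_{(z_c,\infty)}$. On $[0,2\beta]$ it is $C^1$-close to an inverse branch of $f_0$. Hence it maps $[0,2\beta]$ into a fixed compact subinterval of $(0,2\beta)$. It is a uniform contraction there in the coordinate $\phi$, with fixed point $z_*$.

**Lemma 5.** *There are arbitrarily small $\lambda_0>0$ such that the following holds for $\lambda$ near $\lambda_0$. There are analytic coordinates $(\sigma,\zeta)$ on a rectangle about $(z_*,0)$, with $\zeta/Z$ analytic and positive, in which $F(\sigma,\zeta)=(J\sigma,m\zeta)$. The rectangle contains an iterated preimage $(\sigma_0(\lambda),0)\neq(0,0)$ of $(z_c,0)$, and some iterate $G$ of $F$ satisfies*

$$G(\sigma_0+x,\zeta)=\big(\delta(\lambda)+a_1x^2+a_2\zeta,\ \mu\zeta\big).\tag{9}$$

*The function $\delta$ changes sign at $\lambda_0$. The functions $a_1,a_2,\mu$ are analytic in $(x,\zeta,\lambda)$, and at $(0,0,\lambda_0)$,*

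$$a_1\ne0,\qquad a_2\ne0,\qquad\mu>0,\qquad\partial_x\mu\ne0.$$

**Proof.** Lemma 1(i) gives the coordinates. Using the local inverse of $F$, we may take

$$\zeta=Z\prod_{l\ge1}m(1-\lambda\gamma\circ F^{-l})^2 .$$

Let $\sigma_0$ be the coordinate of $\psi^i(z_c)$ for a large $i$.

Put $p_0=z_*$, and let $p_{l+1}$ be the preimage of $p_l$ of opposite sign on an outer branch of $f_\lambda$. Then $|p_l|$ grows geometrically, uniformly for small $\lambda$.

Given a small $\lambda_1$, choose an even $j$ with $p_j>f_{\lambda_1}(z_c)$. As $\lambda\to0$, $p_j$ stays bounded while $f_\lambda(z_c)\to\infty$. So their analytic difference changes sign at some $\lambda_0\in(0,\lambda_1)$. At this parameter the critical orbit is

$$z_c\mapsto p_j\mapsto\dots\mapsto p_0=z_*,\qquad j\asymp\log(1/\lambda_0).$$

Take $G=F^{i+1+j}$. This passage contains exactly one critical point, which is nondegenerate. Hence (9) holds with $a_1\ne0$, $\mu>0$ and a sign change of $\delta$. In the rest of the proof write $\lambda=\lambda_0$.

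*The derivative of $\mu$.* Parametrize the line $\zeta=0$ near $\sigma_0$ by its $i$-th image $z$ near $z_c$. Up to a smooth function of $f_\lambda(z)$, the function $\log\mu$ equals

$$-2\log(1-\lambda\gamma(z))-2\sum_{l\ge1}\log\big[\sqrt m\,(1-\lambda\gamma(\psi^lz))\big].$$

At $z_c$, the function of $f_\lambda(z)$ has derivative zero. The derivative of the first displayed term has modulus $\asymp\lambda^{-1/2}$, and that of the sum is $O(\lambda)$. Hence $\partial_x\mu\ne0$.

*The coefficient $a_2$.* Since $z_c$ is critical, $a_2$ is a nonzero multiple of $\partial_Z(\sigma\circ F^{j+1})(z_c,0)$. Put $q=\rho/(2-\rho)$. In the first step,

$$v'^2=\frac{z_c^2(\gamma-1)^2}{(1-\lambda\gamma)^2+Z},\qquad\lambda\gamma=q(1+Z)+O(\lambda).$$

Therefore, at $Z=0$,

$$\partial_Z\log|v'|=\frac{1-2q}{2(1-q)^2}+O(\lambda).$$

For the remaining steps use the coordinates $(\log|v|,Z)$. At $p_j,\dots,p_1$ the step $\gamma$ is below $1$ and bounded away from it, so (7) gives

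$$\frac{\partial\log|v'|}{\partial Z}=-\lambda\big(\rho+O(v^{-2}+\lambda)\big),\qquad 1\le\frac{\partial\log|v'|}{\partial\log|v|}\le1+O(v^{-2}).$$

Also $\partial Z'/\partial Z=1+O(\lambda)$ at these points, and $\sum_lp_l^{-2}=O(1)$.

At $z_*$ the off-diagonal derivative is $O(\lambda)$. Hence $d\sigma$ is proportional there to $d\log v+O(\lambda)\,dZ$. By the chain rule, $a_2$ is a nonzero multiple of

$$\frac{1-2q}{2(1-q)^2}-\lambda\Sigma+O(\lambda),\qquad\text{where }\Sigma\asymp j\asymp\log(1/\lambda).$$

If $\rho\ne2/3$, the first term dominates for small $\lambda$. If $\rho=2/3$, the first term vanishes and the second dominates. In both cases $a_2\neq0$. □

Fix such a $\lambda_0$. Since $\delta$ changes sign, for large $N$ there are parameters $\lambda_N\to\lambda_0$ with $J^N\delta=\sigma_0$. At $\lambda_N$, the return map $R=F^N\circ G$ is

$$x'=K(a_1x^2+a_2\zeta),\qquad\zeta'=L\mu\zeta,\qquad K=J^N,\quad L=m^N.\tag{10}$$

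Here $|K|\ge L^4$. The formula describes a true orbit whenever the image lies in the linearizing rectangle.

**Lemma 6.** *Let $N$ be large and $\lambda$ close to $\lambda_N$. On $\zeta=0$, the map $R$ has an attracting fixed point $x_a$ and a repelling fixed point $x_r$, with $\mu(x_r,0)\ne\mu(x_a,0)$. There is an open interval $\mathcal I\ni0$, attracted to $x_a$, whose two endpoints are mapped to $x_r$. At $\lambda_N$, the multiplier of $x_a$ is zero.*

**Proof.** At $\lambda_N$, use the variable $X=Ka_1(0,0,\lambda_N)x$. As $N\to\infty$, the map converges in $C^2$ on $[-2,2]$ to $X\mapsto X^2$. This gives the fixed points and the interval. Since $\partial_x\mu\ne0$, the two values of $\mu$ differ. These properties persist for nearby parameters. □

**Proof of Theorem 3.** Take $\kappa_0=1/\lambda_0$ and $\lambda=1/\kappa$ close to $\lambda_N$. The real critical points of $f_\lambda$ are attracted to the cycle of $x_a$ and to its mirror image.

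The imaginary critical points remain on the extended imaginary axis. That axis meets the real circle only at the repelling fixed points $0$ and $\infty$. A neutral real cycle would be parabolic, so Lemma 2(i) shows that every other real cycle is repelling. By Lemma 2(ii), almost every $z_0$ is attracted to the cycle of $x_a$ or to its mirror image.

Along this cycle, $N+O(1)$ steps multiply the error by $(L\mu)^{-1/2}$, by (6). The factor per step therefore tends to $m^{-1/2}=(\kappa_0-1)/(\kappa_0+1)$ as $N\to\infty$. □

### 4.2. From the cycle to the origin

In the plane, $(x_a,0)$ is a saddle of $R$ with unstable eigenvalue $M=L\mu(x_a,0)$. Let $W$ be the branch of its unstable curve in $\zeta>0$.

Fix $c_0\in(0,\beta)$ with $f_0(c_0)>2\beta$, and put $I_0=[c_0,2\beta]$. This interval depends only on $\rho$, so we may assume it was chosen before $\lambda_0$.

**Lemma 7.** *For large $N$ and $\lambda=\lambda_N$, some iterate of $F$ maps a compact arc of $W$ to an arc in $Z>0$ on which $v$ takes values on both sides of $I_0$.*

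**Proof.** Fix a small box $\mathcal B=\{|x|\le\epsilon_0,\ 0\le\zeta\le\epsilon_0\}$ on which $|a_1|,|a_2|,\mu\asymp1$. Constants in this proof do not depend on $N$. With $X=Kx$ and $Y=K^2\zeta$, formula (10) becomes

$$X'=a_1X^2+a_2Y,\qquad Y'=L\mu Y.$$

In the wedge $|X|\le L^{-0.9}Y$, $Y\le L^{1.7}$, we have $X^2\le L^{-0.1}Y$. Hence $|X'|\asymp Y\asymp Y'/L$ there.

The tangent of $W$ satisfies $|X|\asymp Y/L$, so $W$ starts in the wedge. It therefore contains an arc $W_0$ in the wedge running from the saddle to $Y=L^{1.7}$.

Define $W_i$ by applying (10) to $W_{i-1}$, as long as $W_{i-1}\subset\mathcal B$. On $W_i$ we have $Y\le C^iL^{i+1.7}$. We claim that its endpoint satisfies $|X|\ge L^{i+1/2}$ for $i\ge1$. For $i=1$ we have $|X|\asymp L^{1.7}$. If the claim holds for $i$, then $X^2/Y\ge L^{i-0.7}/C^i$ is large, and so $|X'|\ge cX^2\ge L^{i+3/2}$.

Thus $W_{i-1}\subset\mathcal B$ implies $|K|\ge L^{i-1/2}$, which bounds $i$ independently of $N$. Together with $|K|\ge L^4$, it also gives $\zeta\le C^iL^{-1.8}$ on $W_i$. So an initial piece of some $W_i$ joins $x=0$ to $|x|=\epsilon_0$ with $\zeta=o(1)$ as $N\to\infty$. Its image under $G$ joins $\sigma=o(1)$ to $|\sigma|\ge c$, again with $\zeta=o(1)$.

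Choose a compact interval $I'\subset(0,z_c)$ whose image under $f_{\lambda_0}$ contains $I_0$ in its interior. The intervals $\psi^l(I')$ avoid $z_*$ and converge to it alternately from both sides. For one of two fixed consecutive values of $l$, our arc passes over $\psi^l(I')$. By continuity, $F^{l+1}$ maps that subarc as required. □

Fix such an $N$. By Lemma 1(ii), the unstable curve is an analytic graph over $\zeta$. Take its parameter $t$ as a function of $\zeta$, and let $y$ be the $x$-displacement from the graph. In these coordinates $t/Z>0$ and

$$R(y,t)=\big(y\,b_1(y,t),\ Mt(1+y\,b_2(y,t))\big),\tag{11}$$

where $b_1,b_2$ are analytic, also in $\lambda$.

At $\lambda_N$ we have $b_1(0,0)=0$. So we can choose $t_*>0$ and a closed interval $\Lambda$ about $\lambda_N$ such that, for $\lambda$ in a neighbourhood of $\Lambda$, Lemma 6 holds and

$$|b_1|\le M^{-2}\qquad\text{for complex }|y|,|t|\le4t_*.\tag{12}$$

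After increasing the number of iterations and shrinking $\Lambda$, Lemma 7 holds for all $\lambda\in\Lambda$ with one arc $\{y=0,\ t_1\le t\le t_2\}$, where $0<t_1<t_2<t_*$.

**Lemma 8.** *There are $t_\#\in(0,t_*)$, a parameter $\lambda_\#$ for which Lemma 6 and (12) hold, and an iterate $(u,s)=\Psi(y,t,\lambda)$ of $F$, analytic near $(0,t_\#,\lambda_\#)$, with the following properties. It maps this point to the origin. On $y=0$ we have $s=\pm w^j$ for some $j\ge1$, where $(w,u)$ are analytic coordinates on the $(t,\lambda)$-plane and $\partial_tw\ne0$.*

**Proof.** Consider the strip $\mathcal S=\{u>0,\ v\in I_0\}$. By (7), uniformly on $\mathcal S$,

$$v'=f_0(v)+O(\lambda),\qquad \tfrac12\le u'/u\le1-\rho\lambda.$$

The two sides of $\mathcal S$ are mapped outside $\mathcal S$, to opposite sides. Also $\gamma>1$ on the side $v=c_0$, and $\gamma<1$ on the side $v=2\beta$.

Start from the image arcs in Lemma 7, choosing the sign $u>0$. Let $\mathcal X_k\subset[t_1,t_2]\times\Lambda$ consist of those $(t,\lambda)$ whose orbit lies in $\mathcal S$ at times $0,\dots,k$ and has $\gamma_k=1$. This set is compact.

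Every path crossing $\mathcal S$ has a subpath in $\mathcal S$ whose image crosses $\mathcal S$ again. Hence $\mathcal X_k$ meets every path from $t=t_1$ to $t=t_2$. By Lemma 3(i), it contains a continuum joining the two ends of $\Lambda$. On this continuum $s_{k+1}=0$.

Along these orbits $u$ decreases geometrically. On the axis $u=0$, the only point that stays in $I_0$ forever is the fixed point of $f_0$, at which $\gamma=2$. By compactness, for each $\epsilon>0$ all but boundedly many of $\gamma_0,\dots,\gamma_k$ lie within $\epsilon$ of $2$. Therefore

$$k^{-1}\log u_{k+1}-\log(1-2\lambda)\longrightarrow0$$

uniformly on $\mathcal X_k$. For large $k$, the function $u_{k+1}$ differs at the two ends of the continuum, and so takes uncountably many values on it.

For fixed $\lambda$, the function $s_{k+1}$ is meromorphic along $0<t<t_*$. It is nonzero for small $t$, because the orbit is then close to the cycle. So it vanishes on no interval of $t$.

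By Weierstrass preparation, its zero set near $\mathcal X_k$ is a countable union of points and analytic arcs $t=t(\lambda)$. Along each arc, $s_{k+1}$ equals $(t-t(\lambda))^j$ times a nonvanishing function. On one of these arcs $u_{k+1}$ must be nonconstant.

By Lemma 4, this arc contains a point $(t_\#,\lambda_\#)$ at which $u_{k+1}$ is an iterated preimage of $0$ and has nonzero derivative along the arc. Continue iterating until the origin is reached. On the axis $s=0$, the map $u\mapsto-f_0(u)$ has nonzero derivative, and the multiplier of $s$ is $\gamma-1\ge\rho/\lambda-1>0$. So both the order of vanishing of $s$ and the nonzero derivative of $u$ are preserved. Absorbing the nonvanishing factor into $w$ completes the proof. □

### 4.3. The trapping region

**Lemma 9.** *For some $\lambda\in(0,1)$ there is a nonempty compact set $\mathcal K\subset\mathbb R^2\setminus\{0\}$, symmetric in both axes, with $F(\mathcal K)\subset\operatorname{int}\mathcal K$.*

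**Proof.** *Step 1: the return from the origin.* For small $(u,s)$ put $\xi=s/u$. One application of $F$ gives

$$z=-\frac\xi\lambda+O(u^2),\qquad Z=\frac{(\lambda+\xi^2)^2}{\rho^2\lambda^2}u^2+O(u^4).$$

Regard $\mathcal I$ as an interval of $z$-values. Let $\Xi$ be the set of $\xi$ with $-\xi/\lambda_\#\in\mathcal I$. Its closure lies in $(-\infty,0)$.

Let $(y',t')$ be the coordinates of $R^nF(u,s)$, for $\xi$ in a compact subinterval of $\Xi$. A bounded number of iterations of $R$ makes $|y|$ as small as we wish. After that, by (12), $y$ shrinks by a factor $M^{-2}$ at each iteration, and the factors $1+yb_2$ in (11) form a uniformly convergent product. Hence, as $n\to\infty$ and $\lambda\to\lambda_\#$,

$$|y'|\le CM^{-2n},\qquad t'=M^nu^2H(\xi)(1+o(1)).\tag{13}$$

This holds uniformly for $t_\#/2\le M^nu^2H(\xi)\le2t_\#$. It also holds on a fixed complex neighbourhood of that set in the variables $(M^{n/2}u,\xi)$, so it may be differentiated in these variables.

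The function $H$ is positive and analytic on $\Xi$. Up to a factor that is positive and continuous on $\overline\Xi$, it equals

$$\prod_{i\ge0}\frac{\mu(x_i,0)}{\mu(x_a,0)},$$

where $(x_i)$ is the $R$-orbit on $\zeta=0$ determined by $\xi$.

As $\xi$ approaches either end of $\Xi$, this orbit spends arbitrarily long near $x_r$. By Lemma 6, $\log H$ tends to $+\infty$ at both ends or to $-\infty$ at both ends. Thus $H'/H$ is unbounded above and below on $\Xi$.

*Step 2: a critical fixed point of the return.* Compose (13) with $\Psi$ and restrict to $y=0$. Consider the points with $w>0$ and $s=\xi u$, where $\xi\in\overline\Xi$. There $u=O(w^j)$, and in the coordinates $(w,u)$,

$$\partial_ts=\pm jw^{j-1}\partial_tw,\qquad\partial_tu=(\partial_tu)(w,0)+O(w^j).$$

So the direction of $(\partial_tu,\partial_ts)$ converges, as $w\to0$, to a unit vector $(\nu_1,\nu_2)$ independent of $\xi$.

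Replacing $s$ by $-s$ in $\Psi$ if necessary, we may assume that $\nu_2-\xi\nu_1\neq0$ on $\overline\Xi$. By Step 1 there are $\xi_1<\xi_2$ in $\Xi$ at which

$$\Delta(\xi)=2\nu_1+(\nu_2-\xi\nu_1)H'(\xi)/H(\xi)$$

has opposite signs.

For $(\tau,\xi)\in[t_\#/2,2t_\#]\times[\xi_1,\xi_2]$, define $(t,\lambda)$ by

$$M(\lambda_\#)^nu^2H(\xi)=\tau,\qquad s=\xi u,\qquad w>0.$$

By Lemma 8, this defines a continuous map for large $n$. Its values are exponentially close in $n$ to $(t_\#,\lambda_\#)$, so $M(\lambda)^n/M(\lambda_\#)^n\to1$. Now (13) gives

$$t'-t=\tau-t_\#+o(1),\qquad\partial_t\log t'=\frac{|(\partial_tu,\partial_ts)|}{u}\big(\Delta(\xi)+o(1)\big).$$

The sign of $u$ is constant on the rectangle. By Lemma 3(ii), for every large $n$ there is a pair $(\bar t,\lambda)$ at which $t'=\bar t$ and $\partial_tt'=0$.

*Step 3: an invariant box.* Fix this $\lambda$ and put $\epsilon=M^{-n/2}$. The map $\Psi$ is Lipschitz and $|u|\asymp\epsilon$. Hence the return map $(y,t)\mapsto(y',t')$ is holomorphic and bounded on a polydisc of radius $c\epsilon$ about $(0,\bar t)$, uniformly in $n$. Cauchy's estimates and (13) give

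$$|t'-\bar t|\le C\epsilon^{-1}|y|+C\epsilon^{-2}|t-\bar t|^2,\qquad|y'|\le C\epsilon^4.$$

For large $n$, the box $|y|\le\epsilon^{3.9}$, $|t-\bar t|\le\epsilon^{2.5}$ is therefore mapped into its interior.

Its finitely many intermediate images are compact subsets of $\mathbb R^2\setminus\{0\}$. Enlarge them successively to compact neighbourhoods, so slightly that the last one still returns to the interior of the box. Their union with the box and all mirror images is the required $\mathcal K$. □

**Proof of Theorem 1.** For $\rho<1$, take $\lambda$ and $\mathcal K$ from Lemma 9.

For $1<\rho<2$, take any $\lambda\in(0,1)$. The fixed points $(0,\pm\sqrt{\rho/(2-\rho)})$ of $F$ have eigenvalues $1-2\lambda$ and $2\rho-3$. They are attracting, so suitable neighbourhoods of them form a set $\mathcal K$ with the same properties.

Put

$$(u_n,s_n)=\frac{(\|E_1r_n\|,\|E_2r_n\|)}{\|E_0r_n\|},$$

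and let $V$ consist of the positive triples whose ratios lie in $\operatorname{int}\mathcal K$.

Suppose $(u_n,s_n)\in\mathcal K$. Then $\gamma_n$ differs by $O(\eta)$ from the value $\gamma$ in (5). With $(\lambda^{(0)},\lambda^{(1)},\lambda^{(2)})=(0,\lambda,1)$, it follows that

$$\|E_ir_{n+1}\|=|1-\gamma\lambda^{(i)}|\,\|E_ir_n\|+O(\eta)\|r_n\|.$$

Thus $(u_{n+1},s_{n+1})$ is within $O(\eta)$ of a mirror image of $F(u_n,s_n)$. For small $\eta$ it lies in $\mathcal K$.

By induction the orbit stays in $\mathcal K$, and compactness gives $\Gamma$. For small $\eta$ we also have $\Gamma\eta<1$ and $\|E_0e_0\|\ge\|e_0\|/2$. Without errors, $E_0e_n=\prod_{k<n}(I-\gamma_kB)E_0e_0$, which gives (8). □

### 4.4. The limit law for two eigenvalues

**Proof of Theorem 2.** Put $\lambda=1/\kappa$ and $g(z)=-\log(1-\lambda\gamma(z))$. Then

$$\log\frac{\|E_0e_0\|}{\|e_n\|}=\sum_{k<n}g(z_k)-\frac12\log(1+\lambda z_n^2).\tag{14}$$

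We have $0\le g\le C\lambda/\sin^2\phi$. Also $g(\sqrt\lambda\,\xi)\to-\log(1-\rho/(1+\xi^2))$ locally uniformly.

Fix a large $D$ and let

$$\mathcal H=\{|z|\le D\sqrt\lambda\},\qquad\mathcal H'=\{|z|\le\lambda^{1/3}\}.$$

Limits are taken as $\lambda\to0$.

*Step 1: one visit to $\mathcal H$.* Suppose $\phi_0$ has a density whose variation is bounded uniformly in $\lambda$. Let $h_n$ be the density of $\phi_n$ on the event that $\mathcal H$ was not visited before time $n$. Let $V_n$ be its variation.

Away from $0$, $\hat f_\lambda\to\hat f_0$ in $C^2$. Near $0$, the difference $1/f_\lambda-1/f_0$ is $\lambda/z$ times an analytic function of $(z,\lambda)$. So the first two derivatives of $\hat f_\lambda-\hat f_0$ are $O(\lambda/z^2)$ and $O(\lambda/|z|^3)$ there, outside $\mathcal H$.

For large $D$, the weight $\omega=\mathbf 1_{\mathcal H^c}/|\hat f_\lambda'|$ is therefore at most some $\vartheta<1$. It has bounded derivative outside $\mathcal H'$ and bounded variation inside. Since $h_{n+1}(\phi)$ is the sum of $\omega h_n$ over the preimages of $\phi$,

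$$V_{n+1}\le\vartheta V_n+C\|h_n\|_1+C\sup_{\mathcal H'}h_n.\tag{15}$$

Fix $k$. As $0$ is not periodic for $f_0$, the surviving $k$-step preimages of points of $\mathcal H'$ converge, with their weights, to the weighted preimages in Lemma 4. The distribution functions of the latter converge uniformly to the uniform one as $k\to\infty$. Integration by parts gives numbers $\epsilon_k\to0$ such that, for small $\lambda$ and all $n$,

$$\sup_{\mathcal H'}\Big|h_{n+k}-\frac{\|h_n\|_1}\pi\Big|\le\epsilon_k\big(V_n+\|h_n\|_1\big).\tag{16}$$

Combining (15) and (16),

$$V_{n+k+1}\le\vartheta V_{n+k}+C\epsilon_kV_n+C\|h_n\|_1.$$

Choose $k$ with $\vartheta+C\epsilon_k<1$. Then $V_n$ is bounded, so the mass lost in one step is $O(\sqrt\lambda)$.

Iterating the last inequality, and then using (16) with arbitrarily large $k$, we obtain uniformly for $n\ge\log\kappa$

$$\sup h_n\le C_0\|h_n\|_1+o(1),\qquad h_n=\frac{\|h_n\|_1}\pi+o(1)\ \text{ on }\mathcal H.\tag{17}$$

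Here $C_0$ depends only on $\rho$. It follows that $\|h_n\|_1=\exp(-2Dn\sqrt\lambda/\pi)+o(1)$.

Let $\tau$ be the entrance time to $\mathcal H$. By (17), the pair $(\tau,z_\tau/\sqrt\lambda)$ is within $o(1)$ in total variation of an independent pair. Its first member is geometric with parameter $2D\sqrt\lambda/\pi$, and its second is uniform on $[-D,D]$.

Since $\int_{\mathcal H^c}g\,d\phi\le C\sqrt\lambda/D$, estimate (17) also gives

$$\mathbb E\sum_{n<\min\{\tau,\,t\sqrt\kappa\}}g(z_n)\le C/D^2+o(1).\tag{18}$$

*Step 2: restarting.* Suppose $\sqrt\lambda\,z$ has a fixed absolutely continuous law. Approximate it in total variation by a $C^1$ density with compact support avoiding $0$.

For large $|z|$, the map $f_\lambda$ reduces $|z|$ geometrically. In the coordinate $\log|z|$, its first two derivatives are $1+O(z^{-2})$ and $O(z^{-2})$. After $O(\log\kappa)$ steps outside $\mathcal H$, the law of $\phi$ therefore has a density of uniformly bounded variation, and Step 1 applies. These steps contribute $o(1)$ to the sum in (14).

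This covers the second initial condition of the theorem. The first is covered directly by approximation in total variation.

It also covers the state after each visit. Indeed,

$$\sqrt\lambda\,f_\lambda(\sqrt\lambda\,\xi)\longrightarrow\frac{\rho\xi}{1-\rho+\xi^2}\qquad\text{in }C^1[-D,D].$$

The limit has only two critical points, so the image of the uniform law converges in total variation to an absolutely continuous law.

By induction, any fixed number of rescaled visits $(n\sqrt\lambda,z_n/\sqrt\lambda)$ converge jointly to the first points of a Poisson process with intensity $dt\,d\xi/\pi$ on $(0,\infty)\times[-D,D]$.

*Step 3: summation.* The first $\lceil Dt\rceil$ visits extend beyond time $t\sqrt\kappa$ with a limiting probability that tends to one as $D\to\infty$. By (18), outside events of arbitrarily small probability, the steps outside $\mathcal H$ contribute $O(1/D)+o(1)$ in mean to (14).

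It remains to handle the last term of (14). We have

$$|f_\lambda(z)|\le\max\{2/|z|,\ (1-\rho/2)|z|\},$$

and $|f_\lambda(z)|\le C\sqrt\kappa$ for $|z|\le1$. With probability tending to one, there is no visit during the last $\log^2\kappa$ steps before $n=\lfloor t\sqrt\kappa\rfloor$. On this event $\lambda z_n^2\le4/D^2+o(1)$. Letting $D\to\infty$ proves convergence to $X_t$.

Finally,

$$\mathbb EX_1=\frac1\pi\int_{\mathbb R}\log\frac{1+\xi^2}{1-\rho+\xi^2}\,d\xi=2(1-\sqrt{1-\rho}).$$

The statement about $N(\varepsilon)$ follows from the law of large numbers for $X_t$ and the monotonicity in (3). □

## 5. Applications

### 5.1. Random data

**Corollary 1.** *Let $\rho\in(0,2)$ and $p\in(0,1)$. There are $d$ and $\Gamma$ such that, for every sufficiently large $\kappa$, some positive diagonal $d\times d$ matrix $A$ has the following properties. It has at most three distinct diagonal entries, and $A^*A$ has condition number $\kappa$. If $b$ is standard Gaussian, then Algorithm 1 for $Ax=b$, started at $0$, satisfies*

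$$\|e_n\|\ge\tfrac12(1-\Gamma/\kappa)^n\|e_0\|\qquad\text{for all }n$$

*with probability at least $1-p$. The same holds for $b=0$ and standard Gaussian $x_0$, in dimension at most $d\kappa$.*

**Proof.** For $\rho\ne1$, give $A^*A$ the eigenvalues $1/\kappa,\lambda,1$. Choose large multiplicities, nearly proportional to the squared coordinates of a point of $V$. By the law of large numbers, the component norms of $r_0=-b$ lie in $V$ with probability at least $1-p$. Theorem 1 then applies. For Gaussian $x_0$, divide each multiplicity by its eigenvalue and round.

For $\rho=1$, use two eigenvalues. Then (4) reads $z'=1/z$, so $z_0\in[1/2,2]$ implies $\gamma_n\le5$ for all $n$. The same choice of multiplicities works. □

Together with (3), this shows that the worst-case iteration count under random data has order $\kappa\log(1/\varepsilon)$ for every constant $\rho$. By Theorem 2, the first assertion cannot hold with two eigenvalues when $\rho<1$.

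### 5.2. Small inertia and anchoring

**Corollary 2.** *Let $\rho$, $B$ and $x_0$ be as in Theorem 1, with spectrum $\{1/\kappa,\lambda,1\}$. There are $\eta',c>0$, depending only on $\rho$, with the following property. If $x_{-1}=x_0$, $\alpha_n,\theta_n\in[0,\eta']$ and $|\rho_n-\rho|\le\eta$, then iteration (1) satisfies $\|e_n\|\ge\|e_0\|/4$ for all $n\le c\kappa$.*

**Proof.** Put $\tilde r_n=B^{1/2}(w_n-\bar x)$. Write $E_0e_n=(1-d_n)E_0e_0$, where $d_n$ is a scalar, and let

$$D_n=|d_n|+\tfrac12|d_n-d_{n-1}|.$$

Suppose that up to time $n$ we have $D_k\le1/4$, and that $\tilde r_k$ obeys the recursion of Theorem 1. Then $\|\tilde r_k\|\asymp\|r_0\|$ for $k\le n$. From (1),

$$\|\tilde r_{n+1}-(I-\gamma_nB)\tilde r_n\|\le C\eta'\|r_0\|,$$

which is an admissible error for small $\eta'$. Moreover,

$$d_{n+1}=(1-\alpha_n)\big(d_n+\theta_n(d_n-d_{n-1})\big)+O(1/\kappa).$$

For $\eta'\le1/3$ this gives $D_{n+1}\le D_n+C/\kappa$. The induction therefore continues while $n\le c\kappa$, and $\|e_n\|\ge\frac34\|E_0e_0\|\ge\frac14\|e_0\|$ in that range. □

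A single triple $U,T,A$ is a special case of the problem in [3]. So this lower bound applies to the algorithm of that paper, for these parameters and this anchor.

### 5.3. Polyak's step and relaxed steepest descent

Consider the quadratic $\varphi(x)=\frac12\langle B(x-\bar x),x-\bar x\rangle$. Gradient descent with Polyak's step $\varphi/\|\nabla\varphi\|^2$ is (2) with $\rho=1/2$.

In the setting of Theorem 2, its mean rate is $(2-\sqrt2)/\sqrt\kappa$. This quantifies the gain from the planar instability found in [9]. Theorem 1 shows that, from dimension three onward, Polyak's method also has slow behaviour that is stable under perturbation.

For steepest descent with $\rho$ times the exact line-search step, the gradients satisfy (2). Theorems 1–3 therefore hold for that method too, with $r_n=\nabla\varphi(x_n)$ and with $\|e_n\|$ replaced by $\sqrt{2\varphi(x_n)}$.

## 6. Conclusions

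On affine split problems with two eigenvalues and random data, constant under-relaxation lowers the iteration count at fixed accuracy from order $\kappa$ to order $\sqrt\kappa$. With three eigenvalues no such guarantee holds for any constant relaxation. For $\rho\ne1$, sufficiently small variations of $\rho_n$, inertia or anchoring at $x_0$ do not restore it.

The traps are obtained by a limiting construction, and their tolerance $\eta$ may be extremely small. We do not claim that they are visible in double precision, or that they occur for typical spectra. It remains open how large the set of trapping spectra is, and whether acceleration holds outside it.
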